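# Less Exploration Can Restore Global Convergence in Online Optimization with Random Fourier Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DONE algorithm fits a random Fourier expansion to noisy measurements, minimizes it, and measures next at a random perturbation of the minimizer. We ask how fast the perturbations may decay if the global minimum is still to be found. The answer is not monotone. Let the perturbations have size $n^{-a}$, let the objective be a generic function of one variable in the span of $m+1$ basis functions, and consider the runs that converge to an interior point. These runs find the global minimum almost surely for $a\le 1/(2m)$. They can miss it for $1/(2m)<a<1-3/(2m)$, and they find it again for $1-3/(2m)<a\le1$. With the exact Gaussian kernel as surrogate, $a=1$ is the only positive exponent for which they almost surely find it. These results follow from the exact convergence exponent $\max\{1/2-a,(1-a)/3\}$. We prove the corresponding error bound for nondegenerate runs in every dimension.

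## I. Introduction

An optimization algorithm that relies on a fitted surrogate also chooses the data to which the surrogate is fitted. If it only measures where the surrogate is smallest, an error in the surrogate may never be corrected. Some exploration is therefore added, and its amount has to be chosen.

The DONE algorithm [1], [2] uses a random Fourier expansion (RFE) [3] as its surrogate. It explores by adding a Gaussian perturbation to the current minimizer. Bliek, Verstraete, Verhaegen and Wahls [1] give approximation guarantees for independently drawn measurement points, and rules for the frequency distribution and the regularization. They do not analyze the points that the algorithm itself generates, and they leave a systematic choice of the exploration parameter to future work. We let this parameter decay as $\sigma_n=\sigma_1n^{-a}$ and ask for which $a$ the global minimum is found.

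The closest earlier results concern adaptive control and pricing. Without exploration, iterated least squares can converge to the wrong point [4]–[6]. Pearlmutter [7] discusses this failure for noisy quadratic optimization, and Kaji, Kandori and Yamamoto [8] recently studied it for smooth decision rules. The standard remedy is to force enough dispersion into the measurements [5], [9], [10]. Applied to DONE, that argument counts the information $\sum\sigma_n^2$ that the perturbations supply about the gradient. It gives an error of order $n^{a-1/2}$, and no conclusion for $a>1/2$. In Bayesian optimization, global convergence is usually obtained from confidence bounds [11] or other rules that deliberately visit distant points [12].

We show that counting the injected information gives the wrong answer both locally and globally. Measurement noise amplifies small perturbations, which improves the error to $n^{-(1-a)/3}$ for $1/4<a<1$. For $a$ near one, the algorithm takes so many measurements at slightly wrong points that it learns high derivatives of the objective. These determine the objective everywhere. Table I shows the outcome. To our knowledge, this return of global convergence has not been observed before.

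**Table I. Limits of interior runs in one variable, with $D=m+1\ge3$ basis functions.**

| Decay exponent | Limit point |
|---|---|
| $0<a\le \frac1{2m}$ | the global minimizer |
| $\frac1{2m}<a<1-\frac3{2m}$ | a local minimizer, non-global with positive probability |
| $1-\frac3{2m}<a\le1$ | the global minimizer |
| $a>1$ | not a stationary point |

Several tools are borrowed. The Bayesian treatment of least squares follows [13], [14], and the log-determinant bound is from [9]. The amplification of additive noise by multiplicative noise is familiar from random difference equations [15]. We control it with discrete versions of Tanaka's formula and of Khasminskii's Lyapunov function $|x|^p$ [16].

Section II describes the algorithm and the limit of its surrogate. Section III contains the results on the exploration parameter, and Section IV concludes. The longer proofs are in the appendices.

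## II. Random Fourier Expansions and the DONE Algorithm

### A. Model and Algorithm

Let $\mathcal X=[lb,ub]^d$ and $\phi(x)=[\cos(\omega_k^Tx+b_k)]_{k=1}^D$. As in [1], the frequencies are drawn independently from a density, and the phases are independent and uniform. Our results hold for almost every draw, which we then keep fixed. We write $\mathcal V$ for the span of the basis functions and identify each element with its weight vector.

We assume that the objective is $f=\mathbf c^T\phi\in\mathcal V$. The measurements are $y_n=f(x_n)+\eta_n$ with independent Gaussian noise. Rescaling the measurements does not affect the algorithm, so we take $\eta_n\sim\mathcal N(0,1)$.

Given $x_1\in\mathcal X$ and $\lambda>0$, DONE computes the regularized least squares fit

$$P_n=\Big(\lambda I+\sum_{k\le n}\phi(x_k)\phi(x_k)^T\Big)^{-1},\qquad g_n(x)=\phi(x)^TP_n\sum_{k\le n}\phi(x_k)y_k, \tag{1}$$

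and sets

$$\hat x_n\in\arg\min_{\mathcal X}g_n,\qquad x_{n+1}=P_{\mathcal X}(\hat x_n+\sigma_n\xi_n),\qquad \sigma_n=\sigma_1n^{-a}. \tag{2}$$

Here $P_{\mathcal X}$ is the projection onto $\mathcal X$, the $\xi_n$ are independent standard normal vectors, and $\sigma_1,a>0$. The implementation in [1] minimizes $g_n$ with a local solver. We assume exact minimization, with ties broken by a fixed measurable rule.

We draw $\mathbf c$ from $\mathcal N(0,\lambda^{-1}I)$. By Fubini's theorem, the almost sure convergence statements below then also hold for Lebesgue almost every fixed $f\in\mathcal V$.

### B. Limit of the Least Squares Solution

Let $\mathcal F_n$ be the history up to $y_n$, and let $\mathcal G_n$ also include $\xi_n$. Given $\mathcal F_n$, the function $f$ is Gaussian with mean $g_n$ and covariance $K_n(x,x')=\phi(x)^TP_n\phi(x')$. With $v_n(x)=K_n(x,x)$, the recursive least squares update is

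$$g_{n+1}=g_n+\epsilon_nw_n,\qquad K_{n+1}=K_n-w_n\otimes w_n,\qquad w_n=\frac{K_n(\cdot,x_{n+1})}{\sqrt{1+v_n(x_{n+1})}}. \tag{3}$$

The normalized prediction error $\epsilon_n$ is standard normal and independent of $\mathcal G_n$. The directions that are never learned form the space

$$\mathcal U=\Big\{h\in\mathcal V:\ \sum_n h(x_n)^2<\infty\Big\}. \tag{4}$$

**Lemma 1.** *Almost surely, $g_n\to g_\infty$ and $K_n\to K_\infty$ with all derivatives, and $\sum_n\|w_n\|_{C^j}^2<\infty$ for every $j$. Given $\mathcal F_\infty$, the function $f$ is Gaussian with mean $g_\infty$ and covariance $K_\infty$. If $L$ evaluates a function or one of its derivatives at a point, then $Lf$ has positive conditional variance exactly when $Lh\ne0$ for some $h\in\mathcal U$. In particular, $g_\infty=f$ exactly when $\mathcal U=\{0\}$.*

*Proof.* The $g_n=\mathbb E[f\mid\mathcal F_n]$ form an $L^2$-bounded martingale in every Sobolev space. Telescoping (3) gives $\sum_n(Lw_n)^2\le\|L\phi\|^2/\lambda$. The first assertions follow by Sobolev embedding, and the conditional law follows by taking limits of conditional characteristic functions.

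The $P_n$ decrease to a limit $P_\infty$. A function $h$ lies in $\mathcal U$ exactly when $C=\sup_nh^TP_n^{-1}h$ is finite. In that case $(Lh)^2\le C(L\phi)^TP_\infty L\phi$ by the Cauchy–Schwarz inequality. Conversely, $h=P_\infty L\phi$ lies in $\mathcal U$ because $P_\infty P_n^{-1}P_\infty\preceq P_\infty$. For this $h$, the number $Lh$ is the conditional variance of $Lf$. ∎

**Definition 1.** A run is *interior* if $\hat x_n$ converges to an interior point $x_\infty$ of $\mathcal X$. It is *regular* if, in addition, $\nabla^2g_\infty(x_\infty)$ is positive definite.

## III. Choice of the Exploration Parameter

### A. Local Convergence

We first show that the algorithm converges, even though it may jump between distant minimizers of successive surrogates.

**Theorem 1.** *Let $d=1$, $D\ge3$ and $0<a\le1$. Almost surely $\hat x_n$ converges. Either the limit is an endpoint of $\mathcal X$, or the run is regular and its limit is a strict local minimizer of $f$. The second alternative has positive probability.*

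The proof is in Appendix B. The speed of convergence is governed by

$$\gamma(a)=\max\Big\{\frac12-a,\ \frac{1-a}3\Big\}. \tag{5}$$

The second term is the larger one when $a>1/4$.

**Theorem 2.** *Let $d$ and $D$ be arbitrary and $0<a<1$. On almost every regular run, $\nabla f(x_\infty)=0$ and*

$$|\hat x_n-x_\infty|\le n^{-\gamma(a)+o(1)}.$$

In one variable the exponent is exact.

**Theorem 3.** *Let $d=1$ and $D\ge3$. The following holds on almost every interior run.*

1. *If $0<a\le1$ and $\delta>0$, there are infinitely many $n$ such that $|\hat x_k-x_\infty|\ge n^{-\gamma(a)-\delta}$ for at least half of the $k\in[n,2n)$.*
2. *If $a>1$, then $f'(x_\infty)\ne0$.*

These theorems are proved in Appendices C–E.

The following heuristic, which the proofs do not use, explains the cube root. Suppose that the gradient is known to accuracy $\rho$. The iterate tends to rest where the surrogate is most certain. Its displacement from that point behaves like a martingale, with relative steps of size $\rho^2$. About every $\rho^{-4}$ iterations, exploration restarts this martingale at size $\sigma_n$. It then reaches size $\rho$ with probability about $\sigma_n/\rho$. The rest therefore ends when $n\sigma_n\rho^3\approx1$.

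### B. Global Convergence

We can now prove the main result.

**Theorem 4.** *Let $d=1$ and $D=m+1\ge3$. The following holds on almost every interior run.*

1. *If $0<a\le\frac1{2m}$ or $1-\frac3{2m}<a\le1$, then $g_\infty=f$ and $x_\infty$ is the global minimizer of $f$.*
2. *If $\frac1{2m}<a<1-\frac3{2m}$, then $g_\infty\ne f$. Given $\mathcal F_\infty$, the local minimizer $x_\infty$ has positive probability of not being global.*

*Proof.* By Theorem 1, $x_\infty$ is a stationary point of $f$. By Lemma 2 in Appendix B, the derivatives of orders $0,\dots,m$ at this point are coordinates on $\mathcal V$. Hence every nonzero $h\in\mathcal V$ vanishes there to order at most $m$, and order $m$ occurs. It follows that

$$\mathcal U=\{0\}\iff\sum_n|x_n-x_\infty|^{2m}=\infty. \tag{6}$$

Let $a\le1/(2m)$. Condition on $f$ and fix one of its finitely many interior stationary points $x^\circ$. When $n$ is large and $\hat x_n$ is near $x^\circ$, the event $|x_{n+1}-x^\circ|\ge\sigma_n$ has conditional probability bounded below. Since $\sum\sigma_n^{2m}=\infty$, the series in (6) diverges by (T1) of Appendix A.

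Let $1-3/(2m)<a\le1$. Then $a>1/4$, so $\gamma(a)=(1-a)/3$ is smaller than both $a$ and $1/(2m)$. For small $\delta$, the perturbations are negligible compared with the distances in Theorem 3. Infinitely many blocks $[n,2n)$ thus contribute at least a constant times $n^{1-2m(\gamma(a)+\delta)}$ to the series, and it diverges again.

In both cases $g_\infty=f$ by Lemma 1, and $x_\infty$ minimizes $g_\infty$.

In the range of part 2, both $a$ and $\gamma(a)$ exceed $1/(2m)$. The series then converges by Theorem 2. By Lemma 1, $f(x_\infty)$ is determined by $\mathcal F_\infty$, while some other value $f(x)$ is conditionally Gaussian with positive variance. Thus $f(x)<f(x_\infty)$ with positive conditional probability. ∎

For example, take $D=11$. Interior runs find the global minimum with $a=0.05$ and with $a=0.9$. They can miss it with $a=0.25$ or $a=0.8$.

### C. The Kernel Limit

With standard normal frequencies, a RFE approximates the Gaussian kernel $e^{-(x-x')^2/2}$. Suppose now that $f$ is a centered Gaussian process with $\lambda^{-1}$ times this covariance, and that $g_n$ in (2) is its exact posterior mean. This is a Bayesian optimization algorithm, and $f$ is no longer confined to a finite-dimensional space.

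**Theorem 5.** *For this model with $d=1$, Theorems 1–3 remain true. If $a=1$, then almost surely $\hat x_n$ converges to the global minimizer of $f$ or to an endpoint of $\mathcal X$. For every other $a>0$, almost every interior run has $g_\infty\ne f$, and its limit has positive conditional probability of not being a global minimizer.*

The proof is in Appendix F.

## IV. Conclusions

Global convergence of DONE does not depend monotonically on the amount of exploration. Large perturbations identify the objective directly. Very small ones identify it by making local convergence slow. In between, the algorithm can settle in a local minimum before it has learned the rest of the function. The schedule $\sigma_n=\sigma_1/n$ succeeds on interior runs for every $D\ge3$ and for the Gaussian kernel. It has no polynomial convergence rate, so we do not recommend it for a small measurement budget.

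Some cases remain open. For $D\ge4$, Theorem 4 does not decide the single exponent $a=1-3/(2m)$. We make no optimality claim for runs that converge to an endpoint. In several variables we have proved only the upper bound of Theorem 2.

## Appendix A: Probabilistic Tools

We write $X_n\lesssim Y_n$ or $X_n=O(Y_n)$ if $|X_n|\le CY_n$ for all large $n$, where $C$ may depend on the run. We write $X_n\prec Y_n$ if $X_n\lesssim n^\delta Y_n$ for every $\delta>0$. Almost surely $\epsilon_n\prec1$ and $\xi_n\prec1$. Auxiliary intervals and parameters that depend on the run are chosen rational. Almost sure statements for each fixed choice therefore apply to them.

**(T1)** For uniformly bounded nonnegative adapted variables, consider their partial sums and the partial sums of their conditional expectations given the preceding step. Almost surely, either both converge, or both diverge with ratio tending to one [17].

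**(T2)** Let $\pi_n$ be $\mathcal G_n$-measurable. Then $\sum\pi_n\epsilon_n$ converges almost surely on $\{\sum\pi_n^2<\infty\}$. The exponential martingale gives

$$\mathbb P\Big(\sup_N\Big|\sum_{n\le N}\pi_n\epsilon_n\Big|\ge t,\ \sum_n\pi_n^2\le V\Big)\le2e^{-t^2/(2V)}.$$

By the Borel–Cantelli lemma, if $\sum_{k=n}^{2n}\pi_k^2\prec n^{-2\theta}$, then the partial sums of $\pi_k\epsilon_k$ on $[n,2n]$ are $\prec n^{-\theta}$.

**(T3)** Suppose $\mathbb P(|Z_k|\le t)\le t$ for $0<t<1$. This holds if $Z_k$ is conditionally normal with variance one. By Markov's inequality, the probability that $|Z_k|\le t$ for at least half of a given finite set of indices is at most $2t$. Hence, almost surely, $n^{-1}\sum_{k\le n}Z_k^2$ does not tend to zero. Also, for every $\delta>0$ and all large powers of two $n$, at least half of the $k\in[n,2n)$ have $|Z_k|\ge n^{-\delta}$.

**(T4)** Let $W_n,U_n\ge0$ be adapted, with $\mathbb E[W_{n+1}\mid\mathcal G_n]\le W_n-U_n+t_n$ for a summable deterministic sequence $t_n\ge0$. Then $W_n$ converges and $\sum U_n<\infty$ almost surely [18].

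## Appendix B: Proof of Convergence

In this appendix $d=1$ and $D=m+1\ge3$. Call a point $x^\circ$ *generic* if

- (G1) $\phi(x^\circ),\dots,\phi^{(m)}(x^\circ)$ are linearly independent;
- (G2) $\phi(x)-\phi(x^\circ)$ is not a multiple of $\phi'(x^\circ)$ for any $x\ne x^\circ$.

For such a point, let $h^\circ\in\mathcal V$ have a zero of order exactly $m$ at $x^\circ$. An *anchor* of $f$ is a stationary point or an endpoint of $\mathcal X$.

**Lemma 2.** *Almost surely, every anchor $x^\circ$ is generic and has $f''(x^\circ)\ne0$. Moreover, any other $x\in\mathcal X$ with $f(x)=f(x^\circ)$ is not an anchor and has $h^\circ(x)\ne0$.*

*Proof.* Fix $x^\circ$. The determinant in (G1) is analytic in the frequencies and phases. When every $\omega_kx^\circ+b_k$ equals $\pi/4$, it is a nonzero multiple of a Vandermonde determinant. So (G1) holds almost surely. The first two coordinates of $\phi(x)-\phi(x^\circ)=t\phi'(x^\circ)$ almost surely leave only countably many pairs $(x,t)$. The third coordinate almost surely excludes those with $x\ne x^\circ$. Thus the endpoints and almost all other points are generic. Similarly, $\phi'$ almost surely has no zeros.

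The set $\{(x^\circ,f):f'(x^\circ)=0\}$ is therefore a manifold of dimension $D$. Its projection onto $\mathcal V$ maps null sets to null sets. This gives the following principle:

> (P) Suppose that, for almost every $x^\circ$, a measurable property holds for almost every $f$ in the hyperplane $f'(x^\circ)=0$. Then, for almost every $f\in\mathcal V$, it holds at all stationary points of $f$.

Let $x^\circ$ be generic. On its hyperplane, neither $f''(x^\circ)$ nor any functional $f(x)-f(x^\circ)$ with $x\ne x^\circ$ is constant. For almost every $f$ there, $f''(x^\circ)\ne0$. By parametric transversality, $f-f(x^\circ)$ also has only simple zeros away from $x^\circ$. For almost every $f$, these zeros avoid the endpoints and the finitely many zeros of $h^\circ$. Now apply (P). If $x^\circ$ is an endpoint, use the same argument on all of $\mathcal V$. ∎

Put $\psi_n(x)=P_n^{1/2}\phi(x)$. For every nonzero $h\in\mathcal V$, the Cauchy–Schwarz inequality gives

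$$\|\psi_n^{(j)}(x)\|^2\ge\frac{h^{(j)}(x)^2}{\lambda\|h\|^2+\sum_{k\le n}h(x_k)^2}. \tag{7}$$

Let $\mathcal S$ be the event that the run is interior and $f'(x_\infty)=0$. The next lemma is a pathwise form of the familiar $n^{-1/4}$ barrier [7], [10].

**Lemma 3.** *For every $a>0$, almost surely on $\mathcal S$, we have $\sum|x_n-x_\infty|^4=\infty$. The derivatives of $f$ of orders $0,1,2$ at $x_\infty$ have limiting variance zero, the run is regular, and $f''(x_\infty)>0$.*

*Proof.* Put $J_n=1+\sum_{k\le n}|x_k-x_\infty|^2$ and $Z_k=f'(x_{k+1})/\|\psi_k'(x_{k+1})\|$. Apply (7) to a function with a simple zero at $x_\infty$. On $\mathcal S$ this gives $Z_k^2\lesssim J_k|x_{k+1}-x_\infty|^2$. If the fourth powers were summable, then $J_n=o(\sqrt n)$, and so $n^{-1}\sum_{k\le n}Z_k^2\to0$. This contradicts (T3).

Every element of $\mathcal U$ therefore vanishes at $x_\infty$ to order at least three. Lemma 1 gives the statement on variances and $g_\infty''(x_\infty)=f''(x_\infty)$. This number is nonzero by Lemma 2. It is nonnegative because $x_\infty$ minimizes $g_\infty$. ∎

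*Proof of Theorem 1.* If $\mathcal U=\{0\}$, then $g_\infty=f$. Its minimizer is unique by Lemma 2, so $\hat x_n$ converges.

Suppose that $\mathcal U\ne\{0\}$. The sequences $x_n$ and $\hat x_n$ have the same accumulation points. These are zeros of every $h\in\mathcal U$, so by analyticity there are finitely many. Each minimizes $g_\infty$, and $f=g_\infty$ at each.

**Step 1: Some accumulation point is an anchor.** Let $x$ be an accumulation point that is not an anchor. Then $f'(x)\ne0=g_\infty'(x)$, so $\partial_1\partial_2K_\infty(x,x)>0$. Since $v_\infty(x)=0$, also $v_\infty''(x)>0$. Choose a closed interval $I$ around $x$, in the interior of $\mathcal X$, that contains no other accumulation point. Take it so small that $v_\infty''>0$ on $I$ and $\partial_1\partial_2K_\infty>0$ on $I\times I$.

Let $\bar x_n$ minimize $v_n$ on $I$. For large $n$ we have $\partial_1K_n(\bar x_n,\bar x_n)=0$, and (3) gives $\bar x_{n+1}-\bar x_n=O(\|w_n\|_{C^1}^2)$. With $u_n=g_n'(\bar x_n)$ and $\pi_n=w_n'(\bar x_n)$,

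$$u_{n+1}=u_n+\pi_n\epsilon_n+O(\|w_n\|_{C^1}^2).$$

Consider the nonnegative variables

$$G_n=|u_n+\pi_n\epsilon_n|-|u_n|-\operatorname{sgn}(u_n)\pi_n\epsilon_n.$$

Telescoping, Lemma 1 and (T2) show that $\sum G_n<\infty$. If $|\pi_n|\ge\delta|u_n|$, then $G_n\ge|\pi_n|$ whenever $|\epsilon_n|\ge1+1/\delta$ and $\epsilon_n$ has the appropriate sign. Applying (T1) to $\min(G_n,1)$ gives

$$\sum_n|\pi_n|\,\mathbf 1\{|\pi_n|\ge\delta|u_n|\}<\infty\qquad\text{for every }\delta>0.$$

Consider the large $n$ for which $\hat x_n\in I$, $1\le|\xi_n|\le2$ and $\xi_n(\hat x_n-\bar x_n)\ge0$. For these $n$ we have $x_{n+1}\in I$ and $g_n'(\hat x_n)=0$, so

$$|\pi_n|\gtrsim|x_{n+1}-\bar x_n|\ge|\hat x_n-\bar x_n|+\sigma_n\gtrsim|u_n|+\sigma_n.$$

The sum of $\sigma_n$ over these indices is therefore finite. By (T1), $\sum\sigma_n\mathbf 1\{\hat x_n\in I\}<\infty$. Since $\sum\sigma_n=\infty$, this cannot hold at every accumulation point.

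**Step 2: There is only one accumulation point.** Let the anchor $x^\circ$ be an accumulation point, and suppose that there are others. Choose an interval $I$ around $x^\circ$ whose closure excludes them. We claim that infinitely many $x_n$ lie outside $I$, and that

$$\liminf_{x_n\notin I}|h^\circ(x_n)|>0,\qquad\sum_{x_n\in I}h^\circ(x_n)^2<\infty,\qquad\sum_{x_n\notin I}\big(f(x_n)-f(x^\circ)\big)^2<\infty. \tag{8}$$

The first property follows from Lemma 2. The second holds because $|h^\circ|\le C|h|$ near $x^\circ$ for any nonzero $h\in\mathcal U$. For the third, Lemma 2 gives $f'\ne0=g_\infty'$ at each other accumulation point. By Lemma 1, some element of $\mathcal U$ has a simple zero there.

Now fix a generic $x^\circ$, an interval $I$ and any $f_0\in\mathcal V$. Run the algorithm on $f=f_0+th^\circ$ with $t\sim\mathcal N(0,1)$. Let $n_j$ be the index of the $j$th measurement outside $I$. Just before that measurement, $t$ is conditionally normal with inverse variance $Q_j=1+\sum_{n<n_j}h^\circ(x_n)^2$. Thus (T3) applies to

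$$Z_j=\sqrt{Q_j}\,\frac{f(x_{n_j})-f(x^\circ)}{h^\circ(x_{n_j})},$$

where we put $Z_j=1$ if the expression is undefined. Under (8), $Q_j\lesssim j$ and $\sum Z_j^2/j<\infty$. By Kronecker's lemma, the averages of $Z_j^2$ then tend to zero. Hence (8) has probability zero for almost every $t$.

The direction $h^\circ$ lies in the hyperplane $f'(x^\circ)=0$. Fubini's theorem and (P) therefore exclude (8) at every stationary point of almost every $f$. At the endpoints, Fubini's theorem alone suffices. So $\hat x_n$ converges to an anchor, and Lemma 3 describes the interior limits.

**Step 3: Interior runs occur.** Choose $h\in\mathcal V$ that vanishes at both endpoints and equals $-1$ at some point $x_0$. Consider $N$ measurements that repeat each of these three points many times and have the values $y_k=h(x_k)$. Then $v_N$ is small at the three points. So is $|g_N-h|\le\|h\|\sqrt{\lambda v_N}$. The perturbations and the noise have full support, so data arbitrarily close to these occur with positive probability. By Chebyshev's inequality, $g_\infty(x_0)$ is then below both endpoint values with positive probability. ∎

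## Appendix C: Estimates on Regular Runs

Let $d$ be arbitrary. All derivatives of $\psi_n=P_n^{1/2}\phi$ are uniformly bounded, and their norms do not increase with $n$. Define

$$s_n=\|\psi_n(\hat x_n)\|,\qquad e_n=\|\psi_n(x_{n+1})\|,\qquad \Sigma_n=\nabla\psi_n(\hat x_n)^T\nabla\psi_n(\hat x_n),\qquad r_n=\|\Sigma_n\|^{1/2},$$

$$q_n=\tfrac12\nabla v_n(\hat x_n),\qquad B_n=\tfrac12\nabla^2v_n(\hat x_n),\qquad H_n=\nabla^2g_n(\hat x_n),\qquad z_n=\nabla w_n(\hat x_n).$$

Then $|q_n|\le r_ns_n$, $|z_n|\le r_ne_n$ and $B_n=\Sigma_n+O(s_n)$. The number $r_n$ measures the uncertainty of the gradient. Its decay exponent is

$$\Gamma=-\limsup_n\frac{\log r_n}{\log n}\in[0,\infty].$$

**Lemma 4.** *On almost every regular run,*

$$\sum_{k\le n}(e_k^2+s_k^2+\sigma_k^2r_k^2)\prec1, \tag{9}$$

$$\sup_{k\ge n}\big(|\hat x_k-\hat x_n|+r_k\big)\prec r_n, \tag{10}$$

$$s_n\prec n^{-2\min(\Gamma,1/4)}. \tag{11}$$

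*If $\theta>\Gamma$, then infinitely many powers of two $n$ satisfy*

$$r_k\ge n^{-\theta}\quad\text{for all }k\in[n,2n]. \tag{12}$$

*Proof.* The $e_k$ are bounded, and $\log(1+e_k^2)=\log\det P_k-\log\det P_{k+1}$. Hence $\sum_{k\le n}e_k^2=O(\log n)$. Expand $\psi_k(\hat x_k+\sigma_k\xi)$ to degree $j$ in $\xi$ on $|\xi|\le1$. Equivalence of norms on polynomials, applied to each component, gives

$$s_k^2+\sigma_k^2r_k^2\lesssim\mathbb E[e_k^2\mid\mathcal F_k]+\sigma_k^{2j+2}.$$

For large $j$ the last term is summable, so (T1) proves (9).

Each coordinate of the martingale $\nabla g_k(\hat x_n)-\nabla g_n(\hat x_n)$, $k\ge n$, has total conditional variance at most $r_n^2$. Apply (T2) conditionally on $\mathcal F_n$. The supremum of the martingale is then $O(r_n\log n)$. For large $n$ we have $\nabla g_n(\hat x_n)=0$. Strong convexity near $x_\infty$ gives $|\hat x_k-\hat x_n|\lesssim|\nabla g_k(\hat x_n)|$. Finally, $r_k\le\|\nabla\psi_n(\hat x_k)\|\le r_n+O(|\hat x_k-\hat x_n|)$. This proves (10).

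By (9), some $k\in[n/2,n]$ has $s_k\prec n^{-1/2}$. By (10) and Taylor's theorem, $s_n\le\|\psi_k(\hat x_n)\|\prec s_k+r_k^2$, which gives (11).

For (12), take $\Gamma<\theta'<\theta$ and a large $N$ with $r_N\ge N^{-\theta'}$. Choose $n$ with $2n\le N<4n$ and apply (10). ∎

Let $\kappa_n$ be $e_n$ plus the largest norm of $\psi_n$, $\nabla\psi_n$ and $\nabla^2\psi_n$ on the segment from $\hat x_n$ to $\hat x_{n+1}$. This sequence is bounded.

**Lemma 5.** *On almost every regular run,*

$$\sqrt{1+e_n^2}\,z_n=q_n+\sigma_n\Sigma_n\xi_n+O(r_n\sigma_n^2|\xi_n|^2), \tag{13}$$

$$\hat x_{n+1}-\hat x_n=-H_n^{-1}z_n\epsilon_n+O(\kappa_ne_n|z_n|\epsilon_n^2), \tag{14}$$

$$q_{n+1}-q_n=-B_nH_n^{-1}z_n\epsilon_n-w_n(\hat x_n)z_n+O\big(\kappa_n(s_n+r_n^2)e_n|z_n|(1+\epsilon_n^4)\big). \tag{15}$$

*Proof.* The projection in (2) is eventually inactive, so (13) is Taylor's theorem.

Put $\Delta=\hat x_{n+1}-\hat x_n$. Since $\nabla g_{n+1}(\hat x_n)=z_n\epsilon_n$, we have $\bar H\Delta=-z_n\epsilon_n$, where $\bar H$ is the average of $\nabla^2g_{n+1}$ on the segment. This matrix tends to a positive definite limit, so $\Delta\lesssim|z_n\epsilon_n|$. By (3), $\bar H=H_n+O(\kappa_ne_n|\epsilon_n|)$, and (14) follows.

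On the segment, $\|\nabla\psi_n\|\lesssim r_n(1+|\epsilon_n|)$ and $\|\psi_n\|\lesssim(s_n+r_n^2)(1+\epsilon_n^2)$. Consequently,

$$\nabla^3v_n\lesssim(s_n+\kappa_nr_n)(1+\epsilon_n^2),\qquad\nabla^2(w_n^2)\lesssim e_n^2(s_n+r_n^2)(1+\epsilon_n^2). \tag{16}$$

Expand $q_{n+1}=\frac12\nabla(v_n-w_n^2)(\hat x_n+\Delta)$, taking the $v_n$ term to first order and the $w_n^2$ term to order zero. Then (14) and (16) give (15). ∎

## Appendix D: Upper Bound on the Error

*Proof of Theorem 2.* It suffices to show $\Gamma\ge\gamma(a)$. The error bound then follows from (10). Also $r_n\to0$, so $\nabla f(x_\infty)=\nabla g_\infty(x_\infty)=0$ by Lemma 1.

By (9) and (10), $n\sigma_n^2r_{2n}^2\prec1$. Thus $\Gamma\ge1/2-a$, which settles $a\le1/4$.

Let $a>1/4$, and suppose that $\mu=1-a-3\Gamma$ is positive. Choose rational $\tau,\theta$ with $0<\tau<\mu/20$ and $0\le\theta\le\Gamma<\theta+\tau$. Let $n$ be a large power of two and $k\in[n,2n]$. Put $\rho=n^{-\theta}$ and $\nu=\rho^2\sigma_n$. Since $\theta<1/4-\mu/3$,

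$$n^{\mu}\lesssim n\rho^3\sigma_n,\qquad n^{-1/2}\le n^{-2\mu/3}\rho^2,\qquad\sigma_n\lesssim n^{-\mu/3}\rho. \tag{17}$$

We also have $r_k\prec\rho$, $s_k\prec\rho^2$ and $e_k\prec s_k+\rho\sigma_n$.

**Step 1: Isolating the uncertain directions.** Say that a sequence $X_k$ has *size* $M$ if there are $\mathcal G_k$-measurable $\dot X_k$ with

$$X_k\prec M,\qquad\dot X_k\prec Me_k,\qquad X_{k+1}-X_k-\dot X_k\epsilon_k\prec Me_k^2.$$

Sizes multiply under products. A bounded function with two bounded derivatives maps size $M\ge1$ to size $M^2$.

By (15), $q_k$ has size $\rho^3$, with $\dot q_k=-B_kH_k^{-1}z_k$. Next, expand

$$B_{k+1}=\tfrac12\nabla^2(v_k-w_k^2)(\hat x_{k+1}),\qquad H_{k+1}=\nabla^2(g_k+\epsilon_kw_k)(\hat x_{k+1})$$

around $\hat x_k$. By (14) and (16), $B_k$ has size $\rho^2$ and $H_k$ has size $1$. Since $H_k$ has a positive definite limit, $H_k^{-1/2}$ has size $1$ as well.

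Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. As a function of symmetric matrices, it has two bounded derivatives. Define

$$A_k=H_k^{-1/2}B_kH_k^{-1/2},\qquad T_k=\chi(n^{3\tau}\rho^{-2}A_k)H_k^{-1/2},\qquad u_k=T_kq_k.$$

When $H_k$ is not positive definite, set these quantities and their dotted versions to zero. Then $T_k$ is bounded and has size $n^{6\tau}$. The sequence $u_k$ has size $n^{6\tau}\rho^3$, and

$$\dot u_k=-A_kT_kz_k+\dot T_kq_k. \tag{18}$$

**Step 2: A convex function.** Let $F(u)=\sum_{i=1}^dF_1(u_i)$, where $F_1(0)=F_1'(0)=0$ and $F_1''(t)=\nu/(t^2+\nu^2)$. Then $|F_1'|\le\pi/2$. Put

$$G_k=F(u_k+\dot u_k\epsilon_k)-F(u_k)-\nabla F(u_k)^T\dot u_k\epsilon_k\ge0.$$

Telescope this sum over the block. The remainders are controlled by (9), and the martingale term by (9) and (T2). We obtain

$$\sum_{k=n}^{2n-1}G_k\prec n^{6\tau}\rho^3. \tag{19}$$

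On the other hand, $\nabla^2F(u)\succeq\nu(|u|^2+\nu^2)^{-1}I$, so

$$G_k\gtrsim\nu\min\Big\{1,\frac{|\dot u_k\epsilon_k|}{|u_k|+\nu}\Big\}^2. \tag{20}$$

**Step 3: Many steps contribute.** By the symmetry of $\xi_k$, the following three conditions hold together with probability at least a constant $c_d>0$, given $\mathcal F_k$:

$$|\epsilon_k|\ge1,\qquad|T_k\Sigma_k\xi_k|\ge\|T_k\Sigma_k\|,\qquad u_k^TT_k\Sigma_k\xi_k\ge0.$$

By Azuma's inequality, they hold for at least $c_dn/2$ indices in every large block. By (9), all but $o(n)$ of these indices also satisfy $s_k^2\le n^{\tau-1}$. Call such indices good.

By (12), there are infinitely many blocks on which $r_k\ge n^{-\tau}\rho$ throughout. Take a good index in such a block. By (17), $s_k=o(n^{-2\tau}\rho^2)$. The largest eigenvalue of $A_k$ is therefore $\gtrsim n^{-2\tau}\rho^2$. Since $T_kB_kH_k^{-1/2}=\chi(n^{3\tau}\rho^{-2}A_k)A_k$, we also get $\|T_k\Sigma_k\|\gtrsim n^{-2\tau}\rho^2$. The remainder in (13) is $\prec n^{-\mu/3}\nu$, so

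$$|T_kz_k|\gtrsim n^{-2\tau}(|u_k|+\nu).$$

On the range of $T_k$, the eigenvalues of $A_k$ are at least $n^{-3\tau}\rho^2$. By (17), the last term of (18) satisfies

$$\dot T_kq_k\prec n^{6\tau}(s_k+\rho\sigma_n)\rho s_k\prec n^{7\tau-2\mu/3}\rho^2\nu.$$

Since $12\tau<2\mu/3$, we conclude that $|\dot u_k|\gtrsim n^{-5\tau}\rho^2(|u_k|+\nu)$. Then (20) gives $G_k\gtrsim n^{-10\tau}\rho^4\nu$.

Summing over the good indices and using (19) yields $n\rho^3\sigma_n\prec n^{16\tau}$ along infinitely many $n$. This contradicts the first inequality of (17). ∎

## Appendix E: Lower Bound on the Error

*Proof of Theorem 3.* We work on $\mathcal S$. For $a\le1$, this event contains almost all interior runs by Theorem 1. By Lemma 3, the run is regular and $\kappa_n\to0$.

Apply (T3) to $Z_k=f'(\hat x_k)/r_k$ and use (12). If $\Gamma<\infty$, then for every $\delta>0$ there are infinitely many $n$ with

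$$|\hat x_k-x_\infty|\ge n^{-\Gamma-\delta}\quad\text{for at least half of the }k\in[n,2n). \tag{21}$$

It suffices to prove $\Gamma\le\gamma(a)$ on $\mathcal S$. For $a\le1$, this and (21) give part 1. For $a>1$ it contradicts $\Gamma\ge0$, so $\mathcal S$ has probability zero.

If $a\le1/4$, Theorem 2 gives $x_n-x_\infty\prec n^{-a}$. Apply (7) to a function with a simple zero at $x_\infty$. This gives $r_n^{-2}\prec n^{1-2a}$, as required.

Let $a>1/4$. By Lemma 3 and (10), $\Gamma\le1/4$. Suppose that $3\Gamma+a>1$. We can then choose rational $\theta,\mu,p$ with

$$3\Gamma<\theta<\tfrac45,\qquad0<\mu<2\Gamma+a,\qquad0<p<1,\qquad4\Gamma+p(\mu-\theta)>1. \tag{22}$$

Indeed, the last left-hand side tends to $3\Gamma+a$ as $(\theta,\mu,p)\to(3\Gamma,2\Gamma+a,1)$.

**Step 1: A multiplicative recursion.** Put $\beta_n=B_n/H_n$ and $\ell_n=\beta_n^2+s_n^2$. Then $\ell_n\to0$ and $r_n^2+s_n\lesssim\sqrt{\ell_n}$. By (11), $\ell_n\prec n^{-4\Gamma}$.

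Applying (7) with $h(x_\infty)\ne0$ gives $s_n^2\ge(1-o(1))/n$. In particular $\sigma_n^2\xi_n^2=o(s_n)$, and hence $\|\psi_n(x_{n+1})-\psi_n(\hat x_n)\|=o(\sqrt{\ell_n})$. It follows that $e_n\lesssim\sqrt{\ell_n}$ and $w_n(\hat x_n)=s_n^2+o(\ell_n)$. Thus (15) becomes

$$q_{n+1}-q_n=-z_n\big(\beta_n\epsilon_n+s_n^2+o(\ell_n)(1+\epsilon_n^4)\big). \tag{23}$$

**Step 2: A Lyapunov function.** Put $R_n=(q_n^2+n^{-2\mu})^{1/2}$, $\alpha_n=q_n/R_n$ and $\alpha_n'=z_n/R_n$. By (13) and (22), $\alpha_n'=\alpha_n+o(1)$. For $|\alpha|\le1$ and all real $t$,

$$(1+2\alpha t+t^2)^{p/2}\le1+p\alpha t+\tfrac p2\big(1-(2-p)\alpha^2\big)t^2+C|t|^3.$$

This is Taylor's theorem for $|t|\le1/2$, and it is immediate otherwise.

Take $t=(q_{n+1}-q_n)/R_n$ and substitute (23). In the coefficients of $s_n^2$ and $\beta_n^2\epsilon_n^2$, replace $\alpha_n^2$ by one. The resulting error is controlled by $(1-\alpha_n^2)R_n^p\le n^{-p\mu}$. For every fixed $\delta>0$ and all large $n$, this gives

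$$R_{n+1}^p\le Y_nR_n^p+O\big(n^{-p\mu}\ell_n(1+\epsilon_n^2)\big),$$

$$Y_n=1-p\alpha_n\alpha_n'\beta_n\epsilon_n-ps_n^2-\tfrac{p(1-p)}2\beta_n^2\epsilon_n^2+\delta\ell_n(1+\epsilon_n^{12}).$$

Set $W_n=(n^\theta R_n)^p$ and $\tilde Y_n=(1+1/n)^{p\theta}Y_n$. By (22), for some rational $\tau>0$ and all large $n$,

$$W_{n+1}\le\tilde Y_nW_n+n^{-1-\tau}. \tag{24}$$

For a constant $\ell_*>0$, consider the $\mathcal G_n$-measurable conditions

$$H_n>0,\qquad|\alpha_n'|\le2,\qquad ns_n^2\ge8/9,\qquad\ell_n\le\ell_*.$$

They hold eventually on the runs under consideration. They imply $Y_n\ge\frac12-\ell_n(1+3\epsilon_n^2-\delta\epsilon_n^{12})$ and $(1+1/n)^{p\theta}\le1+0.9\,ps_n^2$. Choose $\delta$ and then $\ell_*$ small, depending only on $p$. Under these conditions we then have $\tilde Y_n\ge0$ and $\mathbb E[\tilde Y_n\mid\mathcal G_n]\le1-c_p\ell_n$ with $c_p>0$. When the conditions fail, redefine $\tilde Y_n=1$.

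For each deterministic $n_0$, apply (T4) to the sequence that starts at $W_{n_0}$ and satisfies (24) with equality. One of these sequences dominates $W_n$. Hence $W_n$ is bounded and $\sum\ell_nW_n<\infty$. Therefore $\sum\ell_nW_n^{2/p}<\infty$, and so

$$\sum_nn^{2\theta}r_n^4q_n^2<\infty.$$

**Step 3: The iterates move too little.** Since $|q_k|\le r_ks_k$, Hölder's inequality and (9) give

$$\sum_{k=n}^{2n}q_k^2\le\Big(\sum_{k=n}^{2n}r_k^4q_k^2\Big)^{1/3}\Big(\sum_{k=n}^{2n}s_k^2\Big)^{2/3}\prec n^{-2\theta/3}.$$

By (13),

$$\sum_{k=n}^{2n}z_k^2\prec n^{-2\theta/3}+n^{1-2a-4\Gamma}\lesssim n^{-2\Gamma'}$$

for some $\Gamma'>\Gamma$. Here we used $\theta>3\Gamma$ and $\Gamma>(1-a)/3>1/2-a$.

Now sum (14). The martingale term is controlled by (T2). The remainder is controlled by the Cauchy–Schwarz inequality and (9). Thus $\hat x_k-\hat x_n\prec n^{-\Gamma'}$ uniformly for $k\in[n,2n]$. Summing over dyadic blocks gives $\hat x_n-x_\infty\prec n^{-\Gamma'}$, which contradicts (21). ∎

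## Appendix F: The Gaussian Kernel

*Proof of Theorem 5.* Use the $\ell^2$-valued feature map $\phi_j(x)=e^{-x^2/2}x^j/\sqrt{j!}$, $j\ge0$, with independent $\mathcal N(0,\lambda^{-1})$ weights for $f$. Let $\mathcal V$ consist of the expansions with square summable weights. The function $f$ and all elements of $\mathcal V$ are entire. Equations (1), (3) and (7) and the proof of Lemma 1 are unchanged. The proofs of Theorems 1–3 used finite dimension in two places.

The first is the bound $\sum_{k\le n}e_k^2\prec1$. For the Gaussian kernel on an interval, $\sum_{k\le n}\log(1+e_k^2)=O(\log^2n)$ for every sequence of points [11, Lemma 5.3 and Thm. 5]. This suffices.

The second is Lemma 2 together with the exclusion of (8). Fix $m\ge2$ and condition on the weights with index above $m$. Then $f$ ranges over an affine space parallel to the span of $\phi_0,\dots,\phi_m$. Every point satisfies (G1) and (G2) for these features, with $h^\circ(x)=(x-x^\circ)^me^{-x^2/2}$. Both arguments apply unchanged to this affine space, and hence hold almost surely for all $m$ at once. To derive (8), take $m$ at least as large as the order of vanishing at $x^\circ$ of some nonzero element of $\mathcal U$.

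Every nonzero element of $\mathcal V$ vanishes at $x_\infty$ to finite order, and every finite order occurs. So on an interior run, $\mathcal U=\{0\}$ exactly when the series in (6) diverges for all $m$. For $a=1$ we have $\gamma(a)=0$, and Theorem 3 gives this divergence as in the proof of Theorem 4. For $a<1$, Theorem 2 makes the series converge for large $m$, and the last paragraph of that proof applies. For $a>1$, the limit is not stationary by Theorem 3. ∎

## References

[1] L. Bliek, H. R. G. W. Verstraete, M. Verhaegen, and S. Wahls, "Online optimization with costly and noisy measurements using random Fourier expansions," arXiv:1603.09620, 2016.

[2] H. R. G. W. Verstraete, S. Wahls, J. Kalkman, and M. Verhaegen, "Model-based sensor-less wavefront aberration correction in optical coherence tomography," *Opt. Lett.*, vol. 40, 2015.

[3] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

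[4] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

[5] A. V. den Boer and B. Zwart, "Simultaneously learning and optimizing using controlled variance pricing," *Manag. Sci.*, vol. 60, 2014.

[6] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," *Oper. Res.*, vol. 66, 2018.

[7] B. A. Pearlmutter, "Bounds on query convergence," arXiv:cs/0511088, 2005.

[8] T. Kaji, M. Kandori, and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026, 2026.

[9] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[10] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, vol. 62, 2014.

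[11] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *J. Mach. Learn. Res.*, vol. 12, 2011.

[13] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[14] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[15] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[16] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[17] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Ann. Probab.*, vol. 1, 1973.

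[18] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.
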